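# A Short Proof of Consistency for Vector Field Learning with the Spectral Exterior Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Giannakis, Gu, and Slawinska showed that a regression scheme based on the spectral exterior calculus (SEC) recovers a continuous vector field on a closed manifold, in an iterated limit of large data and increasing spectral resolution. We give a short proof of their theorem, for the same estimator and the same order of limits. The truncated SEC expansions can be summed in closed form, which shows that the five inner limits produce an orthogonal projection. Convergence of the empirical measures follows from orthonormality of the discrete eigenvectors. The proof needs no frame bounds, heat-trace asymptotics, or operators on infinite sequence spaces, and it dispenses with two of the original hypotheses on the data.

**Key words.** vector fields, spectral exterior calculus, Laplace–Beltrami operator, least squares, consistency

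## 1. Introduction

Suppose that a system

$$\dot x(t)=V(x(t))$$

evolves on an unknown submanifold $\mathcal M$ of Euclidean space, and that finitely many states and velocities have been recorded. One way to estimate $V$ is to fit its Cartesian components in a dictionary of scalar functions, as in sparse regression [4]. Such a dictionary takes no account of the fact that $V$ is tangent to $\mathcal M$.

The SEC of Berry and Giannakis [3] supplies a dictionary of tangent fields $\phi_i\nabla\phi_j$, where the $\phi_j$ are Laplace–Beltrami eigenfunctions. Inner products of these fields can be expressed through eigenpairs alone, so they can be estimated by methods such as diffusion maps [5]. Related dictionaries, generated by the coordinates of an immersion, are used by Jones and Lanners [7].

Das, Giannakis, Gu, and Slawinska [6] built a regression scheme on the SEC dictionary. Their main result [6, Theorem 5.1] states that the learned field converges to $V$ in $L^2$. Their proof, the only one we know of, combines the frame theorem of [3], the Minakshisundaram–Pleijel heat-trace formula, two lemmas on pseudoinverses, and bounds for the dictionary elements as operators on functions.

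### 1.1. Our approach

We follow [6] in taking the large-data limit coefficient by coefficient. Three observations replace the rest of the argument.

- **Orthonormality determines the limiting measure.** The nonconstant discrete eigenvectors have mean zero, and the constant one records the total mass. Weak convergence to the volume measure then follows as in Weyl's equidistribution criterion [11] (see [9] for its use on manifolds). This removes the heat-trace argument of [6, Lemma 5.2], along with the hypotheses on equidistribution and on the rate of eigenvalue convergence.

- **The truncated expansions have a closed form.** With exact spectral data, the scheme replaces $\phi_i\nabla\phi_j$ by
$$\Pi_{L_2}\bigl(\phi_i\,\Pi_{L_D}(\nabla\phi_j\cdot\nabla\Pi_{L_1}F)\bigr),$$
where $F$ is the embedding and $\Pi_K$ projects onto the first $K$ eigenfunctions. The same functions give both the right-hand side of the regression and the reconstruction. Each truncation limit removes one projection from this formula. This replaces the sequence-space operators of [6, Section 3] and the estimates based on [6, Lemma 5.5].

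- **The remaining two limits need no perturbation theory.** The limit in the regularization parameter is taken on an eventually constant function. The outermost limit concerns projections onto nested subspaces, so it needs only density of the dictionary's span, which we prove directly.

The best-approximation property used in the last step is noted in [6, Section 3.4]. For general frames, the relation between thresholded Gram matrices and orthogonal projections is studied by Adcock and Huybrechs [1]. No result of [1], [3], or [6] is used in our proof.

### 1.2. Plan of the paper

Section 2 fixes notation. Section 3 treats the dictionary and its truncations, and Section 4 defines the estimator. The theorem is stated and proved in Section 5. Section 6 comments on its hypotheses.

## 2. Preliminaries and notation

**Assumption 1.** $\mathcal M$ is a closed, connected, smooth manifold of dimension $m\ge1$, and $V$ is a continuous vector field on it.

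**Assumption 2.** $F\colon\mathcal M\to\mathbb R^d$ is a smooth embedding.

These are Assumptions 1 and 2 of [6], without orientability. Connectedness is imposed there through simplicity of the zero eigenvalue of the Laplacian.

We identify $\mathcal M$ with $F(\mathcal M)$ and give it the induced metric and volume measure $\nu$. A vector field is then an $\mathbb R^d$-valued function, and $V$ coincides with the pushforward denoted by $\vec V$ in [6]. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of both $L^2(\nu)$ and $L^2(\nu;\mathbb R^d)$. Let $\mathbb H\subset L^2(\nu;\mathbb R^d)$ be the closed subspace of fields that are tangent to $\mathcal M$ almost everywhere. Operators on functions act componentwise on $\mathbb R^d$-valued maps. In particular, since $F$ is now the inclusion,

$$W\cdot\nabla F=W\qquad\text{for every tangent field }W. \tag{2.1}$$

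Let $\Delta=-\operatorname{div}\nabla$. Let $\phi_0,\phi_1,\dots$ be a real orthonormal basis of $L^2(\nu)$ consisting of smooth eigenfunctions of $\Delta$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. The function $\phi_0$ is constant. We denote by $\Pi_K$ the orthogonal projection onto $\operatorname{span}\{\phi_0,\dots,\phi_{K-1}\}$, and set $\Pi_\infty=I$.

We need one textbook estimate. By elliptic regularity and Sobolev embedding [10, Chapters 4 and 5], for an integer $s$ with $2s>m/2+1$ there is a constant $C$ such that $\|f\|_{C^1}\le C\|(I+\Delta)^sf\|$ for all smooth $f$. Since $\Pi_K$ commutes with $\Delta$,

$$\|f-\Pi_Kf\|_{C^1}\le C\|(I-\Pi_K)(I+\Delta)^sf\|\xrightarrow[K\to\infty]{}0,\qquad f\in C^\infty(\mathcal M). \tag{2.2}$$

In particular, the span of the $\phi_j$ is dense in $C(\mathcal M)$.

## 3. Vector field approximation framework

### 3.1. The dictionary

Fix $J\in\mathbb N$, and put

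$$B_{ij}=\phi_i\nabla\phi_j,\qquad i\ge0,\quad 1\le j\le J.$$

Call $J$ *admissible* if these fields span a dense subspace of $\mathbb H$. In [6], $J$ is chosen so that the $B_{ij}$ form a frame. Every such $J$ is admissible, because no nonzero vector is orthogonal to all elements of a frame.

**Lemma 3.1.** *Every sufficiently large $J$ is admissible.*

*Proof.* The map $F$ is an immersion of a compact manifold. By (2.2), so is $\Pi_{J+1}F$ for all large $J$. Fix such a $J$, and let $W\in\mathbb H$ be orthogonal to every $B_{ij}$. For $1\le j\le J$, the function $W\cdot\nabla\phi_j$ is orthogonal to every $\phi_i$, so it vanishes almost everywhere. Hence $W\cdot\nabla\Pi_{J+1}F=0$ almost everywhere. The differential of $\Pi_{J+1}F$ is injective, so $W=0$. ∎

That finitely many eigenfunctions give an immersion is well known; much stronger results appear in [2, 8].

### 3.2. Vector field projection

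For $L\in\mathbb N$, let $\mathbb I_L=\{0,\dots,L-1\}\times\{1,\dots,J\}$. We use $a,a'$ for elements of $\mathbb I_L$, and write $B=(B_a)_{a\in\mathbb I_L}$. Let $V^{(L)}$ be the orthogonal projection of $V$ onto the span of this family. The spans increase with $L$, so for admissible $J$,

$$\lim_{L\to\infty}\|V^{(L)}-V\|=0. \tag{3.1}$$

For a matrix $Q$ and a family $u=(u_a)$ in $L^2(\nu;\mathbb R^d)$, both indexed by $\mathbb I_L$, define

$$\mathcal R(Q,u)=\sum_{a,a'}Q_{aa'}\langle u_{a'},V\rangle\,u_a .$$

This finite sum is continuous in $(Q,u)$. If $G=(\langle B_a,B_{a'}\rangle)$ is the Gram matrix of $B$ and $G^+$ is its pseudoinverse, the usual least-squares formula reads

$$\mathcal R(G^+,B)=V^{(L)}. \tag{3.2}$$

To check it, write $V^{(L)}=\sum_a z_aB_a$. Then $(\langle B_a,V\rangle)_a=Gz$, so the two sides differ by $\sum_a w_aB_a$ with $w=z-G^+Gz\in\ker G$. The squared norm of this difference is $w^\top Gw=0$.

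### 3.3. The truncated dictionary

Given $L_1,L_2,L_D\in\mathbb N$, the SEC works with the coefficients [3, 6]

$$
\begin{aligned}
c_{ijp}&=\langle\phi_p,\phi_i\phi_j\rangle, & g_{pjk}&=\tfrac12(\lambda_j+\lambda_k-\lambda_p)\,c_{jkp},\\
d_{ijkl}&=\sum_{p<L_D}c_{ilp}\,g_{pjk}, & F_k&=\int F\phi_k\,d\nu .
\end{aligned}\tag{3.3}
$$

From these we form a family $\tilde B$ and a symmetric matrix $\tilde G$, both indexed by $\mathbb I_L$:

$$\tilde B_{ij}=\sum_{k<L_1}\sum_{l<L_2}d_{ijkl}F_k\phi_l,\qquad \tilde G_{ij,kl}=d_{ijlk}. \tag{3.4}$$

The product rule gives $2\nabla\phi_j\cdot\nabla\phi_k=(\lambda_j+\lambda_k-\Delta)(\phi_j\phi_k)$. Pairing with $\phi_p$ yields $g_{pjk}=\langle\phi_p,\nabla\phi_j\cdot\nabla\phi_k\rangle$, and therefore

$$d_{ijkl}=\bigl\langle\phi_l,\ \phi_i\,\Pi_{L_D}(\nabla\phi_j\cdot\nabla\phi_k)\bigr\rangle .$$

Substituting in (3.4) and summing over $k$ and $l$, we obtain

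$$
\begin{aligned}
\tilde B_{ij}&=\Pi_{L_2}\bigl(\phi_i\,\Pi_{L_D}(\nabla\phi_j\cdot\nabla\Pi_{L_1}F)\bigr),\\
\tilde G_{ij,kl}&=\bigl\langle\phi_i\phi_k,\ \Pi_{L_D}(\nabla\phi_j\cdot\nabla\phi_l)\bigr\rangle .
\end{aligned}\tag{3.5}
$$

These formulas make sense for $(L_1,L_2,L_D)\in(\mathbb N\cup\{\infty\})^3$, and they are continuous on that set, with the $L^2$ norm on $\tilde B_{ij}$. Indeed, (2.2) handles $\nabla\Pi_{L_1}F$, multiplication by $\phi_i$ is bounded on $L^2$, and the $\Pi_K$ are contractions converging strongly to $I$. By (2.1),

$$\tilde B=B\ \text{ if }L_1=L_2=L_D=\infty,\qquad \tilde G=G\ \text{ if }L_D=\infty. \tag{3.6}$$

## 4. Data-driven formulation

### 4.1. Approximate spectral data

The training data are points $x_1,\dots,x_N\in\mathcal M\subset\mathbb R^d$ and the vectors $V(x_n)$. From the points, [6, Section 4.1] constructs a reversible Markov kernel of bandwidth $\epsilon_N$ and an associated discrete Laplacian. We use only the following outputs of that construction:

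- a finite positive measure $\nu_N$ on the sample, given by the stationary weights;
- eigenvalues $\lambda_j^N$, with $\lambda_0^N=0$;
- functions $\phi_j^N\in C(\mathcal M)$, the kernel extensions of the eigenvectors, which are orthonormal in $L^2(\nu_N)$, with $\phi_0^N$ constant.

For each $j$, these are defined once $N$ is large enough. We write $\langle\cdot,\cdot\rangle_N$ for inner products with respect to $\nu_N$.

**Assumption 3.** For every $j\ge0$, as $N\to\infty$, we have $\lambda_j^N\to\lambda_j$ and $\phi_j^N\to\phi_j$ uniformly on $\mathcal M$.

This is Assumption 4(i)–(ii) of [6]. As in that paper, the estimator is built from these convergent eigenvectors.

### 4.2. The estimator

Let $\ell=(L,L_1,L_2,\eta,L_D)$, where $\eta>0$. Define $c^N$, $g^N$, $d^N$, and $F_k^N$ by (3.3), with $(\nu,\lambda_j,\phi_j)$ replaced by $(\nu_N,\lambda_j^N,\phi_j^N)$. The regression problem of [6, Section 4.2] has matrix and right-hand side

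$$G^N_{ij,kl}=d^N_{ijlk},\qquad r^N_{ij}=\sum_{k<L_1}\sum_{l<L_2}d^N_{ijkl}\,\langle F_k^N\cdot V,\phi_l^N\rangle_N ,$$

both indexed by $\mathbb I_L$. It is solved by discarding the eigenvalues of the symmetric matrix $G^N$ that are at most $\eta$ and inverting the others. That is,

$$b^N=h_\eta(G^N)\,r^N,\qquad h_\eta(t)=\begin{cases}1/t,&t>\eta,\\0,&t\le\eta.\end{cases}$$

The learned field is

$$V^{(\ell,N)}=\sum_{(i,j)\in\mathbb I_L}\ \sum_{k<L_1}\sum_{l<L_2}d^N_{ijkl}\,b^N_{ij}\,F_k^N\phi_l^N .$$

Both $r^N$ and $V^{(\ell,N)}$ contain the empirical counterpart of $\tilde B_{ij}$, namely

$$B^N_{ij}=\sum_{k<L_1}\sum_{l<L_2}d^N_{ijkl}F_k^N\phi_l^N .$$

In this notation $r_a^N=\langle B_a^N,V\rangle_N$, and

$$V^{(\ell,N)}=\sum_{a,a'}h_\eta(G^N)_{aa'}\,\langle B^N_{a'},V\rangle_N\,B^N_a . \tag{4.1}$$

## 5. Convergence analysis

The following statement contains [6, Theorem 5.1].

**Theorem 5.1.** *Under Assumptions 1–3, for every admissible $J$,*

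$$\lim_{L\to\infty}\ \lim_{L_1\to\infty}\ \lim_{L_2\to\infty}\ \lim_{\eta\to0^+}\ \lim_{L_D\to\infty}\ \lim_{N\to\infty}\ \bigl\|V^{(\ell,N)}-V\bigr\|=0 .$$

*For each fixed $L$, the value of the five inner limits is the best-approximation error $\|V^{(L)}-V\|$.*

As usual, an inner limit is required to exist only when the variables outside it are sufficiently near their limits. The proof establishes this existence as well.

### 5.1. Large-data limit

**Lemma 5.2.** *If $f_N\to f$ in $C(\mathcal M)$, then $\int f_N\,d\nu_N\to\int f\,d\nu$.*

*Proof.* Since $\phi_0^N$ is a constant of unit norm,

$$\nu_N(\mathcal M)=(\phi_0^N)^{-2}\to\phi_0^{-2}=\nu(\mathcal M).$$

For $j\ge1$, the function $\phi_j^N$ is orthogonal to the constants, so

$$\Bigl|\int\phi_j\,d\nu_N\Bigr|=\Bigl|\int(\phi_j-\phi_j^N)\,d\nu_N\Bigr|\le\nu_N(\mathcal M)\,\|\phi_j-\phi_j^N\|_\infty\to0=\int\phi_j\,d\nu .$$

Thus $\int f\,d\nu_N\to\int f\,d\nu$ for $f$ in the span of the eigenfunctions. This span is dense and the masses are bounded, so the same holds for every $f\in C(\mathcal M)$. Finally, $|\int(f_N-f)\,d\nu_N|\le\nu_N(\mathcal M)\|f_N-f\|_\infty\to0$. ∎

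We also record a standard continuity property of matrix functions.

**Lemma 5.3.** *Let $X_n\to X$ be real symmetric matrices of a fixed size, and suppose that $\eta>0$ is not an eigenvalue of $X$. Then $\eta$ is not an eigenvalue of $X_n$ for large $n$, and $h_\eta(X_n)\to h_\eta(X)$.*

*Proof.* Choose a compact neighborhood $S$ of the spectrum of $X$ with $\eta\notin S$. For large $n$, it contains the spectrum of $X_n$. For any polynomial $q$ we then have, in operator norm,

$$\|h_\eta(X_n)-h_\eta(X)\|\le2\sup_S|h_\eta-q|+\|q(X_n)-q(X)\| .$$

The last term tends to zero. The first can be made arbitrarily small by the Weierstrass theorem, since $h_\eta$ is continuous on $S$. ∎

Now fix $\ell$ and let $N\to\infty$. By Assumption 3 and Lemma 5.2, each of the coefficients $c^N$, $g^N$, $d^N$, and $F_k^N$ tends to its counterpart in (3.3). Only finitely many of them occur, so $G^N\to\tilde G$, and $B_a^N\to\tilde B_a$ uniformly. As $V$ is continuous, Lemma 5.2 also gives $\langle B_a^N,V\rangle_N\to\langle\tilde B_a,V\rangle$. From (4.1) and Lemma 5.3 we conclude that, in $L^2(\nu;\mathbb R^d)$,

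$$\lim_{N\to\infty}V^{(\ell,N)}=\mathcal R\bigl(h_\eta(\tilde G),\tilde B\bigr)\qquad\text{if $\eta$ is not an eigenvalue of }\tilde G. \tag{5.1}$$

### 5.2. Limit of infinite spectral resolution

Fix $L$, and let $\gamma_L$ be the smallest positive eigenvalue of the nonzero positive semidefinite matrix $G$. If $0<\eta<\gamma_L$, then $\eta$ is not an eigenvalue of $G$, and $h_\eta(G)=G^+$.

For such $\eta$, let $L_D\to\infty$. By (3.5) and (3.6), $\tilde G\to G$. Lemma 5.3 shows that (5.1) applies for all large $L_D$, and that $h_\eta(\tilde G)\to G^+$. Hence

$$\lim_{L_D\to\infty}\lim_{N\to\infty}V^{(\ell,N)}=\mathcal R\bigl(G^+,\tilde B|_{L_D=\infty}\bigr),\qquad 0<\eta<\gamma_L .$$

The right-hand side does not depend on $\eta$, so the limit $\eta\to0^+$ leaves it unchanged. Letting $L_2\to\infty$ and then $L_1\to\infty$ removes the two remaining projections in (3.5). By (3.6) and (3.2), the result is

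$$\mathcal R(G^+,B)=V^{(L)} .$$

All these limits hold in $L^2(\nu;\mathbb R^d)$, so the five inner limits of the error equal $\|V^{(L)}-V\|$. By (3.1), this tends to zero as $L\to\infty$. Theorem 5.1 is proved. ∎

## 6. Discussion

The proof uses nothing about the sampling or the kernel beyond Section 4.1. In particular, the equidistribution hypothesis and the trace condition of [6], which are Assumptions 3 and 4(iii) there, can be omitted from the theorem. Sampling hypotheses remain relevant when one verifies spectral convergence for a particular kernel.

Nor is a volume estimate concealed in the normalization of the eigenvectors. Suppose that the eigenvalues converge, but that we know only $t_{j,N}\phi_j^N\to\phi_j$ uniformly for some scalars $t_{j,N}>0$. Normalize the weights in any way such that $\nu_N(\mathcal M)\to\kappa\in(0,\infty)$, for example to total mass one. Our arguments are unchanged if $\nu$ is multiplied by a positive constant and the $\phi_j$ and $t_{j,N}$ are rescaled accordingly, so we may assume $\nu(\mathcal M)=\kappa$. The masses now converge by hypothesis, and the rest of the proof of Lemma 5.2 applies with $t_{j,N}\phi_j^N$ in place of $\phi_j^N$. Its conclusion gives

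$$t_{j,N}^2=\int(t_{j,N}\phi_j^N)^2\,d\nu_N\to\int\phi_j^2\,d\nu=1 .$$

Thus Assumption 3 holds, and so does Theorem 5.1. The scheme is therefore consistent without knowledge of the volume of $\mathcal M$.

Finally, the proof never requires the regression coefficients to converge as $L\to\infty$. The argument in [6, Section 3.4] passes through such convergence, which can fail for general frames [1, Section 5]. The projected fields converge regardless of how their coefficients behave.
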